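# Sharp complexity limits of curvilinear path methods and higher-order methods on infinitely smooth problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how far smoothness can accelerate nonconvex minimization. We consider functions whose initial gap and derivatives of every order $k\ge2$ are bounded independently of the dimension and of the tolerance $\varepsilon$. With exact Hessians, any search that remains in the initial level set needs, in the worst case, $\Omega(\varepsilon^{-3/2})$ iterations along the optimal path and $\Omega(\varepsilon^{-3/2}/\log(1/\varepsilon))$ along the modified gradient path to reach $\|\nabla f\|\le\varepsilon$. For arbitrary methods using derivatives up to order $q\ge2$, we prove that the optimal dimension-free exponent for reaching $\|\nabla f\|\le\varepsilon$ and $\nabla^2f\succeq-\sqrt\varepsilon I$ is $1+1/\max\{q,3\}$. If $q=2$ or $q$ is odd, the gradient condition alone has this exponent. These lower bounds hold for deterministic methods in polynomial dimension and for randomized methods in sufficiently large dimension.

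*MSC:* 90C30; 90C60; 65K05

*Keywords:* Curvilinear paths; Nonmonotone technique; Higher-order methods; Evaluation complexity; Lower bounds

## 1. Introduction

Consider the problem

$$\min f(x)\quad\text{s.t.}\quad c(x)=0,\tag{1.1}$$

with smooth $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$. Zhu [20] solves (1.1) by searching along preconditioned forms of the optimal path and the modified gradient path of Bulteau and Vial [3], with the nonmonotone rule of Grippo, Lampariello and Lucidi [10]. The purpose is to take long steps on functions that are strongly curved but very smooth. We ask how much these devices can gain from smoothness, and how much any method with the same information can gain. Since our answers are lower bounds, it suffices to treat $m=0$; see Remark 2.

If the $q$th derivative is Lipschitz continuous, methods using derivatives up to order $q$ reach

$$\|\nabla f(x)\|\le\varepsilon\tag{1.2}$$

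in $O(\varepsilon^{-(q+1)/q})$ evaluations (see [2,14]). For $q\ge2$ the same bound holds (see [7]) for

$$\|\nabla f(x)\|\le\varepsilon,\qquad \nabla^2f(x)\succeq-\sqrt\varepsilon\,I.\tag{1.3}$$

Matching lower bounds were given by Cartis, Gould and Toint [6] for a class of second-order methods, and by Carmon, Duchi, Hinder and Sidford [4] for all methods. In their examples, however, the next derivative is not controlled as $\varepsilon\to0$. When derivatives up to order $p>q$ are Lipschitz continuous, the lower bound of [4] falls to $\varepsilon^{-(p+1)/p}$.

Extra smoothness can indeed help. For convex functions, a method of even order can exploit the next odd derivative without evaluating it (see [1,13]). For nonconvex functions with Lipschitz second and third derivatives, He and Zhang [11] reach (1.3) with $O(\varepsilon^{-4/3})$ Hessian evaluations, up to logarithms. Doikov and Grapiglia [8] gain one order for every $q$, at the price of a factor $n^{1/(q+1)}$. For deterministic gradient methods, the gain stops at the exponent $5/3$ (see Zhou [19], improving on [5]).

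We determine where the gain stops for $q\ge2$. Table 1 lists the exponents of $1/\varepsilon$. All its lower bounds hold with uniform bounds on the derivatives of every order $k\ge2$.

**Table 1.** Dimension-free exponents; an asterisk means up to logarithmic factors

| Methods | Criterion | Lower bound proved here | Known upper bound |
|---|---|---|---|
| Optimal path | (1.2) | $3/2$ | $3/2$ [14] |
| Modified gradient path | (1.2) | $3/2^{\ast}$ | |
| Arbitrary, order $2$ | (1.2) or (1.3) | $4/3$ | $4/3^{\ast}$ [11] |
| Arbitrary, odd order $q\ge3$ | (1.2) or (1.3) | $1+1/q$ | $1+1/q$ [2,7] |
| Arbitrary, even order $q\ge4$ | (1.3) | $1+1/q$ | $1+1/q$ [7] |

The first two rows assume exact Hessians and iterates in the initial level set. They show that both paths are polynomially slower than the best Hessian method, whatever the nonmonotone memory. The other rows show that, for (1.3), $q=2$ is the only order $q\ge2$ at which extra smoothness improves the exponent. This contrasts with the convex case.

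Chain functions, resisting oracles and radial compression of the variables come from [4,12]. Functions that behave like polynomials out to a large radius are used in [5,19], and a staircase of saddle points appears in [9]. Our randomized argument follows the idea in [16] of hiding a signal in Gaussian noise, applied here to spiked tensors [15].

Section 2 describes the paths and the problem class, and Section 3 the algorithms. The path methods are analysed in Section 4. General deterministic and randomized methods are treated in Sections 5 and 6.

## 2. Curvilinear paths and smooth problems

Let $g=\nabla f(x)$ and $H=\nabla^2f(x)$.

### 2.1. Optimal path

The optimal path consists of the points $x+h$ with

$$(H+\lambda I)h=-g,\qquad\lambda\ge0,\qquad H+\lambda I\succeq0.\tag{2.1}$$

It contains every exact Euclidean trust region step and every exact cubic regularization step.

### 2.2. Modified gradient path

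The modified gradient path consists of the points $x+h(t)$ with

$$h(t)=-\int_0^te^{-sH}g\,ds,\qquad 0\le t<\infty.\tag{2.2}$$

If $h(t)$ converges, the limit is included, and the path may continue along a direction of negative curvature. This case will not occur below.

### 2.3. Smooth problems and cut-off functions

We write $|\cdot|$ for Euclidean and Frobenius norms. The operator norm $\|\cdot\|$ of a symmetric multilinear form is attained at equal arguments, by Banach's theorem. For a sequence $L=(L_0,L_2,L_3,\dots)$, let $\mathcal F(L)$ consist of the pairs $(f,x^0)$, in any dimension, that satisfy the following assumptions.

**Assumption A1.** $f(x^0)-\inf f\le L_0$.

**Assumption A2.** $f\in C^\infty$, and $\|D^kf(x)\|\le L_k$ for all $x$ and all $k\ge2$.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put

$$\omega(t)=\int_0^t\chi(|s|)\,ds,\qquad \pi(z)=\omega(|z|)\frac z{|z|},\qquad\pi(0)=0.$$

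On any Euclidean space, $\pi$ is the identity on the unit ball and $|\pi|\le2$. Each of its derivatives is bounded independently of the dimension.

**Lemma 2.1.** *Let $z=(z_1,\dots,z_T)$, and let $g_j$ depend only on the blocks $z_{j-1},z_j$. If $k\ge2$ and $\|D^kg_j(z)\|\le C$ for all $j$, then $\|D^k\sum_jg_j(z)\|\le2C$.*

**Proof.** For $|h|=1$, we have $|D^kg_j(z)[h]^k|\le C(|h_{j-1}|^2+|h_j|^2)$, where $h_0=0$. Sum over $j$. □

## 3. Algorithms

**Path methods.** One of the two paths is fixed. The method may choose as $x^{k+1}$ any point of the path at $x^k$ such that

$$f(x^{k+1})\le f(x^0).\tag{3.1}$$

The choice may use complete knowledge of $f$.

**Methods of order $q$ with search budget $b$.** Each iteration has two steps.

1. Evaluate $f$ at up to $b$ points, chosen one after another.
2. Evaluate $f,Df,\dots,D^qf$ at one point.

Each point is an arbitrary measurable function of the earlier answers and, for a randomized method, of a random seed. We call these points *examined*. The output must be an examined point, which costs at most one more iteration.

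**Remark 1.** Condition (3.1) covers monotone search, exact search and the rule of [10] with any memory. Step 1 covers any curvilinear search with at most $b$ trials. Our bounds on the number of iterations will not depend on $b$.

**Remark 2.** To obtain $m>0$ in (1.1), add variables $w\in\mathbb R^m$, the term $|w|^2/2$ and the constraints $w=0$, and start at $w=0$. The normal and correction steps of [20] then vanish. In Section 4 the Hessian is diagonal at every iterate, so the Bunch–Parlett triangular factor is the identity. The preconditioned paths are therefore (2.1) and (2.2), and Theorem 4.4 applies to the algorithms of [20] with exact Hessians.

## 4. Complexity analysis of the path methods

In this section $c,C,C_1$ denote positive absolute constants. Let $J$ be a large integer, $\sigma=1/J$, $T=J^3$ and $a_1,\dots,a_T\in[1,1.1]$. Define the staircase points

$$\zeta_j=\sigma(a_1,\dots,a_j,0,\dots,0),\qquad 0\le j\le T.$$

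Divide $x\in\mathbb R^T$ into $J$ consecutive blocks $x^{(l)}$ of length $J^2$. Let $z^{(l)}$ be the blocks of $\zeta_T$, so that $1\le|z^{(l)}|\le1.1$. Set

$$P(x)=\sum_{i=1}^T\Big(\frac{x_i^3}3-\frac{\sigma a_ix_i^2}2\Big),\qquad Q(x)=\sum_{l=1}^J|x^{(l)}|^2\,|x^{(l)}-z^{(l)}|^2.$$

For an absolute constant $K_0\ge5$, fixed in Lemma 4.3, let $K=2(K_0+2)^4$ and

$$f(x,y)=\chi\big(Q(x)/K\big)\big(P(x)-5\big)-2\omega(\sigma^2y/2),\qquad y\in\mathbb R.\tag{4.1}$$

The variable $y$ keeps the gradient large. The saddle points of $P$ will keep the steps in $y$ short.

Call $(x,y)$ *regular* if $|\sigma^2y|<2$ and $|x-\zeta_j|\le K_0$ for some $j$.

**Lemma 4.1.**

(a) *The function $f$ and each of its derivatives are bounded independently of $J$ and the $a_i$.*

(b) *Near a regular point, $f=P(x)-5-\sigma^2y$. In particular, $|\nabla f|\ge\sigma^2$ there.*

(c) *If $x\ge0$ and $f(x,y)\le-5$, then $x_i\le3$ for all $i$.*

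**Proof.** (a) The $l$th term of $Q$ is at least $\frac14\operatorname{dist}(x^{(l)},\{0,z^{(l)}\})^2$. So a point with $Q\le2K$ lies within $\sqrt{8K}$ of a point $\bar x$ whose blocks are $0$ or $z^{(l)}$.

At $\bar x$ we have $Q=0$, $|P|\le1$ and $\nabla P=\nabla Q=0$. The derivatives of orders two to four are bounded there by Lemma 2.1. Since $P$ and $Q$ have degree at most four, Taylor's formula bounds them and all their derivatives on $\{Q\le2K\}$. Outside this set the first term of (4.1) vanishes.

(b) All blocks of $\zeta_j$ except at most one are $0$ or $z^{(l)}$. Hence
$$Q(x)\le(K_0+1.1)^2K_0^2+(K_0+1.1)^4<K.$$

(c) Since $|2\omega|\le4$, we have $\chi(Q/K)(P-5)\le-1$, and so $P\le4$. For $x\ge0$, each term of $P$ is at least $-(1.1\sigma)^3/6$. Thus $x_i^3/3-0.55\sigma x_i^2\le4.23$, which gives $x_i\le3$. □

Put $u=x/\sigma$. Both starting points below are regular and satisfy $y=0$ and $0<u_i<1$. Their function values are therefore at most $-5$, and Lemma 4.1(c) applies to every accepted point with $x\ge0$.

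**Lemma 4.2.** *Let $\gamma=1/(10T)$, $a_i=1+(T-i)\gamma$, $\theta=\gamma/4$ and $G=1+22T$. Start at $u_i=\theta G^{-T}$, $y=0$. For every method using the optimal path, the iterates with $k\le T-1$ are regular.*

**Proof.** Let $j$ be the first index with $u_j\le\theta$ at iterate $k$. Along with regularity, we prove by induction that

$$u>0,\qquad j\le k+1,\qquad u_i\le\theta G^{k-T}\quad(i>j).\tag{4.2}$$

Consider a step from an iterate $k\le T-2$, and write $\lambda=\sigma\kappa$. By (2.1),

$$\kappa\ge a_j-2u_j\ge a_j-\gamma/2\ge0.95.\tag{4.3}$$

Each number $\kappa+2u_i-a_i$ is positive. Indeed, if it were zero, (2.1) would force $u_i=a_i$, a contradiction. The new coordinates satisfy

$$u_i^+=\frac{u_i(\kappa+u_i)}{\kappa+2u_i-a_i},\qquad u_i^+-a_i=(1-\varrho_i)(u_i-a_i),\qquad\varrho_i=\frac{u_i}{\kappa+2u_i-a_i}.\tag{4.4}$$

It follows that $u_i^+\ge\min\{u_i,a_i\}$. Moreover, if $\kappa-a_i\ge\gamma/2$, then

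$$u_i^+/u_i\le\kappa/(\kappa-a_i)\le G.\tag{4.5}$$

By (4.3), this applies to all $i>j$. So $j$ never decreases, it increases by at most one, and (4.2) is preserved.

Call the step *long* if $\kappa<a_j+\gamma/2$. If it is not long, (4.5) also holds for $i=j$. Hence $j$ cannot leave a value until a long step has been made at that value.

In a long step, $\kappa<a_i$ for all $i<j$. For these indices, (4.4) gives $\varrho_i\ge1/2$ and $u_i^+\ge\kappa/2\ge0.475$. Once $u_i\ge0.475$, this inequality persists, and $\varrho_i\le1$ in all later steps by (4.3). From then on, $|u_i-a_i|$ never increases and is at least halved by each long step.

Now let $j$ refer to the new iterate, and let $i\le j-2$. Long steps have been made at the values $i+1,\dots,j-1$. After the first of them, $|x_i-\sigma a_i|\le3$ by Lemma 4.1(c). Therefore

$$|x_i-\sigma a_i|\le3\cdot2^{-(j-2-i)}.$$

Coordinate $j-1$, if present, has error at most $3$. The coordinates $i\ge j$ are at most $\sigma\theta$. Thus $|x-\zeta_{j-1}|^2\le12+9+1<K_0^2$.

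Finally, each step increases $\sigma^2y$ by $\sigma^3/\kappa\le1/(0.95T)$. The new iterate is regular. □

**Lemma 4.3.** *Let all $a_i=1$, and start at $u_i=1/(1+e^i)$, $y=0$. For a suitable $K_0$ and every method using the modified gradient path, the iterates with $k\le cT/\log T$ are regular.*

**Proof.** Write the parameter in (2.2) as $t/\sigma$, and let $\tau$ be the sum of the previous values of $t$. A step from a regular point gives

$$u_i^+=u_i+\delta_i,\qquad\delta_i=u_i(1-u_i)\int_0^te^{(1-2u_i)s}ds,\tag{4.6}$$

and increases $\sigma^2y$ by $t/T$. We show that, as long as $\tau\le T/2$,

$$\frac1{1+e^{i-\tau}}\le u_i\le e^{\tau-i},\qquad E:=\sum_i\max\{u_i-1,0\}\le\frac{2C_1}\sigma,\tag{4.7}$$

where $C_1$ does not depend on $K_0$. These bounds give $|x-\zeta_{\lfloor\tau\rfloor}|\le2C_1+4$. They imply regularity with $K_0=2C_1+5$.

The bounds hold initially. Assume them at the current iterate, and choose $i_0$ with $e^{\tau-i_0}\in[1/(4e),1/4]$. This coordinate has negative curvature and a nonzero gradient component, so the path has no finite endpoint.

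As a function of $t$, (4.6) solves $u'=\ell(u)$, where $\ell$ is a tangent of the concave function $u(1-u)$. Comparison with $u'=u(1-u)$ preserves the lower bound on $u_i$. The upper bound is preserved because $u_i^+\le e^tu_i$. In particular $u^+>0$, and Lemma 4.1(c) gives $\delta_i\le3/\sigma$ for all $i$.

Since $\delta_{i_0}\ge c(e^{t/2}-1)$, we obtain

$$t\le C\log T.\tag{4.8}$$

For large $T$ there is therefore an index $i\le T$ with $2(1+t)e^{\tau-i}\in[1/e,1]$. For this index, (4.6) and (4.7) give $\delta_i\ge c(e^t-1)/(1+t)$. Consequently

$$\frac{e^t-1}{1+t}\le\frac{C(1-e^{-t})}\sigma.\tag{4.9}$$

For $t\ge1$ this follows from $\delta_i\le3/\sigma$, and for $t\le1$ it is immediate.

By (4.7),

$$\sum_{u_i<1}u_i(1-u_i)e^{-2u_is}\le\sum_{i\ge\tau}e^{\tau-i}\exp(-se^{\tau-i})+\sum_{i<\tau}e^{i-\tau}e^{-s}\le\frac C{1+s}.$$

Multiplying by $e^s$, integrating and using (4.9), we find

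$$\sum_{u_i<1}\delta_i\le C\,\frac{e^t-1}{1+t}\le\frac{C_1(1-e^{-t})}\sigma.$$

This defines $C_1$. Its derivation did not use the bound on $E$.

If $u_i\ge1$, then

$$0\le u_i^+-1=(u_i-1)\Big(1-\frac{u_i(1-e^{-(2u_i-1)t})}{2u_i-1}\Big)\le\frac{1+e^{-t}}2(u_i-1).$$

Hence $E^+\le\frac12(1+e^{-t})E+C_1(1-e^{-t})/\sigma\le2C_1/\sigma$, which proves (4.7). By (4.8), $\tau\le T/2$ for at least $cT/\log T$ iterations. □

**Theorem 4.4.** *There are a sequence $L$ and a constant $c>0$ with the following property. For each of the two paths and all sufficiently small $\varepsilon$, some problem in $\mathcal F(L)$ of dimension $O(\varepsilon^{-3/2})$ forces every path method to have $\|\nabla f(x^k)\|>\varepsilon$ for*

$$k\le c\,\varepsilon^{-3/2}\quad\text{(optimal path)},\qquad k\le\frac{c\,\varepsilon^{-3/2}}{\log(1/\varepsilon)}\quad\text{(modified gradient path)}.$$

**Proof.** Take $J=\lceil\varepsilon^{-1/2}\rceil-1$, so that $\sigma^2>\varepsilon$, and apply Lemmas 4.1–4.3. □

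## 5. Lower bounds for deterministic methods

Fix $q\ge3$ and put $d=q+1$. In this section $c$ and $C$ depend only on $q$, and $C_k$ only on $q$ and $k$.

### 5.1. The hard functions

Let $\mathcal E=(\mathbb R^{\nu\times\nu})^3$, with the Frobenius inner product. Let $\mathcal V$ be the set of unit vectors

$$v=\tfrac1{\sqrt3}\big(\xi_1\xi_2^{\mathrm T},\ \xi_2\xi_3^{\mathrm T},\ \xi_3\xi_1^{\mathrm T}\big),\qquad|\xi_1|=|\xi_2|=|\xi_3|=1.\tag{5.1}$$

Define the cubic form $\psi(Z_1,Z_2,Z_3)=3\sqrt3\operatorname{tr}(Z_1Z_2Z_3)$.

**Lemma 5.1.**

(a) *We have $|\psi(z)|\le|z|^3$, $\|\nabla^2\psi(z)\|\le6|z|$, and $\nabla\psi(tv)=3t^2v$ for $v\in\mathcal V$.*

(b) *For any fewer than $\nu/2$ elements of $\mathcal E$, some $v\in\mathcal V$ is orthogonal to all of them.*

(c) *If the $\xi_i$ are independent and uniform on the sphere, then $\mathbb E\langle v,z\rangle^2=|z|^2/(3\nu^2)$.*

**Proof.** (a) We have $|\psi|\le3\sqrt3\,|Z_1||Z_2||Z_3|\le|z|^3$, which also bounds the Hessian. Since $\psi(v)=1$, the vector $v$ maximizes $\psi$ on the sphere. So $\nabla\psi(v)=3v$.

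(b) Fix $\xi_1$. Choose $\xi_2$ orthogonal to all the vectors $Z_1^{\mathrm T}\xi_1$. Then choose $\xi_3$ orthogonal to all the vectors $Z_2^{\mathrm T}\xi_2$ and $Z_3\xi_1$.

(c) The cross terms have mean zero, and $\mathbb E(\xi_1^{\mathrm T}Z\xi_2)^2=|Z|^2/\nu^2$. □

Let $R\ge3$, $T\ge2$ and $v_1,\dots,v_T\in\mathcal V$. For $z,y\in\mathcal E^T$, put

$$\Pi(z)_j=R\,\pi(z_j/R),\qquad u_j=\langle v_j,y_j\rangle,\qquad u_0=1.$$

Define

$$G(y)=\sum_{j=1}^T\big[w(y_j)+h(u_{j-1},u_j)\big],\qquad F(z)=\tfrac12|z|^2+G(\Pi(z)).\tag{5.2}$$

For odd $q$, take $\gamma=(12d)^{d-2}$ and

$$w(y)=\frac\gamma d|y|^d-d\,\psi(y),\qquad h(\alpha,\beta)=\Big(2-\frac\gamma d\Big)\beta^d-\alpha^q\beta.\tag{5.3}$$

For even $q$, take $\gamma\ge2$ sufficiently large in terms of $q$, and

$$w(y)=\frac\gamma4R^{q-3}(|y|^2-4)^2,\qquad h(\alpha,\beta)=-\frac{2^q}d\big[(\alpha+\beta)^d+\beta^d\big].\tag{5.4}$$

In both cases the unknown vectors enter only through $h$, which is homogeneous of degree $q+1$. For odd $q$, the form $\psi$ breaks the sign symmetry without identifying any $v_j$. For even $q$, the form $h$ is odd, and the steep spherical valley in (5.4) prevents a method from exploiting its negative values.

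Let $z^0$ be a fixed point whose blocks have norm $2$.

**Lemma 5.2.** *We have $F(z^0)-\inf F\le CT$, and $\|D^kF\|\le C_kR^{d-k}$ for all $k\ge2$.*

**Proof.** Each summand of $G\circ\Pi$ is $R^d$ times a polynomial in $\pi(z_{j-1}/R)$ and $\pi(z_j/R)$. The homogeneous parts of this polynomial have operator norms at most $C$. The derivative bounds follow from the chain rule and Lemma 2.1.

Clearly $F(z^0)\le CT$. Put $y=\Pi(z)$ and $r_j=|y_j|\le2R$. For odd $q$, Young's inequality gives $\sum_j|u_{j-1}^qu_j|\le1+\sum_jr_j^d$. Since $|u_j|\le r_j$ and $\gamma\ge2d$,

$$G(y)\ge\sum_j(r_j^d-d\,r_j^3)-1\ge-CT.$$

For even $q$, we have $|\sum_jh(u_{j-1},u_j)|\le C(1+\sum_jr_j^d)$. Also $w\ge0$, and $w(y_j)\ge c\gamma r_j^d$ when $3\le r_j\le2R$. Here $c$ and $C$ do not depend on $\gamma$, so $G(y)\ge-CT$ for large $\gamma$. □

**Lemma 5.3.** *There is $\eta\in(0,1/4]$, depending only on $q$, with the following property. If $|\langle v_T,\Pi(z)_T\rangle|<1$, then either $|\nabla F(z)|\ge2\eta$, or $q$ is even and $\lambda_{\min}(\nabla^2F(z))\le-2R^{q-3}$.*

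**Proof.** Suppose first that a largest block $z_j$ has norm at least $3$. With $y=\Pi(z)$, the number $r=|y_j|\in[3,2R]$ bounds every $|u_i|$. Therefore

$$\langle\nabla_jG(y),y_j\rangle\ge\begin{cases}d\,(r^d-3r^3),&q\text{ odd},\\ \gamma R^{q-3}(r^2-4)r^2-Cr^d,&q\text{ even},\end{cases}$$

where $C$ does not depend on $\gamma$. Both expressions are nonnegative, the second for large $\gamma$. The radial derivative of $\Pi(z)_j$ is a nonnegative multiple of $y_j$. Thus $\langle\nabla_jF,z_j\rangle\ge|z_j|^2$, and $|\nabla F|\ge3$.

We may now assume that all $|z_j|<3$, so that $\Pi$ is locally the identity. Then

$$e_j:=\nabla_jF=z_j+\nabla w(z_j)-\phi_jv_j,\qquad\phi_j=-\frac\partial{\partial u_j}\sum_ih(u_{i-1},u_i).\tag{5.5}$$

*Odd $q$.* The function $W(z)=|z|^2/2+w(z)$ satisfies

$$\nabla^2W(z)\succeq(1-6d|z|+\gamma|z|^{d-2})I\succeq\tfrac12I.$$

Furthermore $\nabla W(tv_j)=p(t)v_j$, where $p(t)=t-3dt^2+\gamma t^q$ maps onto $\mathbb R$. Choose $t$ with $p(t)=\phi_j$. Strong convexity gives $|u_j-t|\le|z_j-tv_j|\le2|e_j|$. If $|e_j|\le1$, then $|t|\le5$, and hence

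$$|p(u_j)-\phi_j|\le C|e_j|.\tag{5.6}$$

With $u_{T+1}=0$, we have

$$p(u_j)-\phi_j=u_j-3du_j^2+2du_j^q-u_{j-1}^q-qu_j^{q-1}u_{j+1}.\tag{5.7}$$

If the smallest $u_j$ equals $-a\le-1$, then (5.7) at that index is at most $-a-2da^q+da^q\le-1$.

Otherwise, take the first $j$ with $u_j<1$, which exists because $|u_T|<1$. Then $|u_j|<1$, $u_{j-1}\ge1$ and $u_{j+1}>-1$. So (5.7) is at most

$$u_j-(3d-2d-q)u_j^2-1=u_j-u_j^2-1\le-\tfrac34.$$

In either case, (5.6) bounds $|e_j|$ below by a positive constant.

*Even $q$.* Take the first $j$ with $|u_j|<1$. Since $|u_{j-1}|\ge1$,

$$\phi_j\ge2^q\big[(u_{j-1}+u_j)^q+u_j^q\big]\ge1.$$

Equation (5.5) reads $\mu z_j=\phi_jv_j+e_j$, where $\mu=1+\gamma R^{q-3}(|z_j|^2-4)$.

If $|e_j|\le1/2$, the right-hand side is nonzero and makes an angle of at most $30^\circ$ with $v_j$. Hence $|z_j|^2\le\frac43u_j^2<\frac43$, and $\mu\le-2R^{q-3}$. A unit vector in block $j$ orthogonal to $z_j$ and $v_j$ has curvature $\mu$. □

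For small $\varepsilon$, set

$$R=(\eta/\varepsilon)^{1/q},\qquad T=\lfloor R^d\rfloor,\qquad f(x)=R^{-d}F(Rx),\qquad x^0=z^0/R.\tag{5.8}$$

By Lemma 5.2, $(f,x^0)\in\mathcal F(L)$ for a sequence $L$ depending only on $q$. We associate with $x$ the point $y=\Pi(Rx)$. By Lemma 5.3, $|u_T|<1$ implies

$$\|\nabla f(x)\|>\varepsilon,\quad\text{or}\quad q\text{ is even and }\lambda_{\min}(\nabla^2f(x))<-\varepsilon^{2/q}.\tag{5.9}$$

For odd $q$, this excludes (1.2). For even $q\ge4$, it excludes (1.3).

### 5.2. Hiding the chain

For $k\ge1$, let $G^{(k)}$ be obtained from $G$ by replacing $v_{k+1},\dots,v_T$ by zero.

**Lemma 5.4.** *The difference $G-G^{(k)}$ vanishes wherever $u_j=0$ for all $j>k$. Its derivatives of order at most $q$ vanish wherever $u_j=0$ for all $j\ge k$. Both statements hold with arbitrary linear functionals in place of $u_1,\dots,u_T$.*

**Proof.** The difference is a homogeneous polynomial of degree $q+1$ in $u_k,\dots,u_T$. Each of its monomials contains some $u_j$ with $j>k$. □

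**Theorem 5.5.** *For each $q\ge3$ there are $L$ and $c,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, and consider a deterministic method of order $q$ with search budget $b$. There is a problem in $\mathcal F(L)$, of dimension $O((b+1)^2\varepsilon^{-3(q+1)/q})$, on which every point examined in the first $c\,\varepsilon^{-(q+1)/q}$ iterations satisfies* (5.9).

**Proof.** Use (5.8) with $\nu=2(b+1)T+1$. Fix $v_1$, and label the first $T-1$ iterations by $k=2,\dots,T$.

In iteration $k$, answer the value queries using $G^{(k-1)}$. Once the point of step 2 is chosen, use Lemma 5.1(b) to select $v_k$ orthogonal to the $k$th block of every point $y$ examined so far. Answer the derivative query using $G^{(k)}$.

When all the vectors have been selected, every point of iteration $k$ has $u_j=0$ for $j\ge k$. By Lemma 5.4 and the chain rule, all answers agree with the final function $f$. Every examined point has $u_T=0$, so (5.9) holds. The dimension is $3\nu^2T$. □

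## 6. Lower bounds for randomized methods

The preceding proof needs exact orthogonality. A random point has small but nonzero coordinates $u_j$, and exact derivatives there could expose the whole chain. In [4] this is prevented by making the links constant near zero. Such flat links would violate the derivative bounds of Lemma 5.2. We instead mask the chain by a small random polynomial.

Fix $q,\varepsilon,b$, and hence $R$ and $T$, and let $\nu\to\infty$. Put $M=3\nu^2T$, and regard each $v_j$ as a vector in the $j$th block of $\mathbb R^M$. Draw the $v_j$ independently as in Lemma 5.1(c), and write $V=(v_1,\dots,v_T)$.

Let $\mathcal S$ be the space of symmetric tensors of order $d$ on $\mathbb R^M$, with the Frobenius inner product. Independently of $V$, draw a centred Gaussian vector $X\in\mathcal S$ with covariance $(\delta^2/M)I$. In (5.8), replace $F$ by

$$F(z)+\langle X,\Pi(z)^{\otimes d}\rangle.\tag{6.1}$$

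**Lemma 6.1.** *There are a sequence $L$, depending only on $q$, and a number $\delta>0$, independent of $\nu$, such that the following holds with probability at least $19/20$. The perturbed problem belongs to $\mathcal F(L)$, and $|u_T|<1$ still implies* (5.9).

**Proof.** For unit vectors $y,y'$,

$$|y^{\otimes d}-y'^{\otimes d}|^2=2-2\langle y,y'\rangle^d\le d\,|y-y'|^2.$$

The Sudakov–Fernique inequality [18, Section 7.2] states that a centred Gaussian process with smaller mean square increments has a smaller expected supremum. Comparison with a linear process gives $\mathbb E\sup_{|y|=1}\langle X,y^{\otimes d}\rangle\le\sqrt d\,\delta$. By symmetry, $\mathbb E\|X\|\le3\sqrt d\,\delta$. So $\|X\|\le60\sqrt d\,\delta$ with probability at least $19/20$.

We have $|\Pi|\le2R\sqrt T$ and $\|D^k\Pi\|\le C_kR^{1-k}$ for $k\ge1$. On the above event, the $k$th derivative of the added term is therefore at most $C_k\delta T^{d/2}R^{d-k}$ for every $k\ge0$.

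Take $\delta=cT^{-d/2}R^{-d}$ with $c$ small in terms of $q$. Then Lemma 5.2 remains valid with larger constants. The gradient of $F$ changes by at most $\eta/2$, and its Hessian by at most $1/2$. Lemma 5.3 still gives (5.9). □

**Lemma 6.2.** *For each $\nu$, run any randomized method of order $q$ with search budget $b$ for $T-1$ iterations. The probability that all examined points satisfy $|u_T|<1$ tends to $1$ as $\nu\to\infty$.*

**Proof.** Label the iterations $2,\dots,T$. We may assume that there are exactly $t_*=(b+1)(T-1)$ queries. Let $y^t$ be the point associated with query $t$, and let $i(t)$ be its iteration.

*A stronger oracle.* Let $S\in\mathcal S$ represent $\sum_{j\ge2}h(u_{j-1},u_j)$. Let $S^{(k)}$ be the same tensor with $v_j=0$ for $j>k$. Thus $S-S^{(k)}$ represents $G-G^{(k)}$.

Disclose $v_1$ at the start. At a value query, disclose $\langle S+X,(y^t)^{\otimes d}\rangle$. At a derivative query, disclose $(S+X)[y^t,\cdot,\dots,\cdot]$ and also $v_{i(t)}$. These data determine the true answers.

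The tensor data from the first $t$ queries amount to the orthogonal projection of $S+X$ on a subspace $\mathcal U_t\subset\mathcal S$ determined by those queries. The new information at query $t$ is the projection on

$$\mathcal D_t=\mathcal U_t\cap\mathcal U_{t-1}^\perp.$$

Given $V$, the seed and the earlier answers, the projection of $X$ on $\mathcal D_t$ is centred Gaussian with covariance $(\delta^2/M)I$. This follows by induction from the independence of orthogonal Gaussian components.

Let $\mathbb P_t$ be the joint law of $V$, the seed and the first $t$ answers.

*A reference experiment.* Let $k(t)$ be the number of vectors disclosed after query $t$. It equals $i(t)-1$ for a value query and $i(t)$ for a derivative query.

Define $\mathbb Q_t$ in the same way as $\mathbb P_t$, except that each query $s$ returns the projection of $S^{(k(s))}+X$ on $\mathcal D_s$. If necessary, extend the method arbitrarily to such answers. In this experiment, $y^1,\dots,y^t$ are independent of the vectors $v_j$ with $j\ge i(t)$.

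Let $e^1,e^2,\dots$ be obtained from $y^1,y^2,\dots$ by Gram–Schmidt orthonormalization, with $e^s=0$ at a dependent point. Define

$$Z_t=\sqrt M\,\max\{|\langle e^s,v_j\rangle|:s\le t,\ j\ge i(s)\}.$$

This variable is determined by $V$, the seed and the first $t-1$ answers. In the reference experiment, Lemma 5.1(c) gives $\mathbb E\,M\langle e^s,v_j\rangle^2\le T$ for each pair in the maximum. So $Z_t$ is bounded in $\mathbb Q_{t-1}$-probability as $\nu\to\infty$.

*The difference of the means.* We claim that

$$\beta_t:=\frac{\sqrt M}\delta\operatorname{proj}_{\mathcal D_t}\big(S-S^{(k(t))}\big)\quad\text{satisfies}\quad|\beta_t|\le AZ_t,\tag{6.2}$$

with $A$ independent of $\nu$.

Project each $v_j$ onto the orthogonal complement of $\{y^s:s\le t,\ i(s)\le j\}$, and call the result $\tilde v_j$. Then $|\tilde v_j-v_j|\le\sqrt t\,Z_t/\sqrt M$.

Among the first $t$ queries, the derivative queries have $i(s)\le k(t)$, and the value queries have $i(s)\le k(t)+1$. By Lemma 5.4, the tensor $S-S^{(k(t))}$ formed with the $\tilde v_j$ is orthogonal to $\mathcal U_t$.

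This tensor is a fixed linear combination of tensor products of the vectors. On vectors of norm at most one, it is therefore Lipschitz continuous in the Frobenius norm, with a constant independent of $\nu$. This proves (6.2).

*Comparison of the experiments.* We prove by induction that $\mathbb P_t$ is contiguous to $\mathbb Q_t$ (see [17, Chapter 6]). This means that $\mathbb Q_t(B_\nu)\to0$ implies $\mathbb P_t(B_\nu)\to0$ for any events $B_\nu$. Initially $\mathbb P_0=\mathbb Q_0$.

Assume the assertion for $t-1$. Applying it to the events $\{Z_t>K_\nu\}$, for arbitrary $K_\nu\to\infty$, shows that $Z_t$ is bounded in $\mathbb P_{t-1}$-probability. By (6.2), so are $|\beta_1|,\dots,|\beta_t|$.

Under $\mathbb P_t$, the Gaussian density formula gives

$$\ell_t:=\log\frac{d\mathbb P_t}{d\mathbb Q_t}=\sum_{s\le t}\Big(\tfrac12|\beta_s|^2+\langle\beta_s,g_s\rangle\Big).$$

Here $g_s$ is standard Gaussian on $\mathcal D_s$, given $V$, the seed and the earlier answers. Thus $\ell_t$ is bounded in $\mathbb P_t$-probability. The inequality

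$$\mathbb P_t(B_\nu)\le e^K\mathbb Q_t(B_\nu)+\mathbb P_t(\ell_t>K)$$

completes the induction.

It follows that $Z_{t_*}$ is bounded in probability in the true experiment. Hence

$$\max_t|\langle y^t,v_T\rangle|\le2R\sqrt{Tt_*}\;Z_{t_*}/\sqrt M\longrightarrow0$$

in probability. □

**Theorem 6.3.** *For each $q\ge3$ there are $L$ and $c,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, and consider a randomized method of order $q$ whose search budget $b$ does not depend on the dimension. There is a problem in $\mathcal F(L)$ on which, with probability at least $9/10$, every point examined in the first $c\,\varepsilon^{-(q+1)/q}$ iterations satisfies* (5.9).

**Proof.** For large $\nu$, the events of Lemmas 6.1 and 6.2 hold together with probability at least $9/10$. By Fubini's theorem, there is a fixed pair $(V,X)$ in the first event for which the second has probability at least $9/10$ over the seed. □

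**Corollary 6.4.** *Let $q\ge2$ and $\bar q=\max\{q,3\}$. On $\mathcal F(L)$, for a suitable sequence $L$ and every larger one, the dimension-free complexity of* (1.3) *for methods of order $q$ is*

$$\Theta\big(\varepsilon^{-1-1/\bar q}\big),$$

*up to logarithmic factors when $q=2$. This holds for deterministic methods and for randomized methods with success probability $1/2$. If $q=2$ or $q$ is odd, it also holds for* (1.2).

**Proof.** A method of order $2$ is also a method of order $3$. So the lower bounds follow from Theorems 5.5 and 6.3 with $\bar q$ in place of $q$.

For the upper bounds, consider the target $\|\nabla f\|\le\varepsilon$, $\nabla^2f\succeq-\varepsilon_HI$, with $f$ bounded below. If $D^qf$ is Lipschitz continuous, the method of order $q$ in [7] needs $O(\max\{\varepsilon^{-(q+1)/q},\varepsilon_H^{-(q+1)/(q-1)}\})$ evaluations. If $D^2f$ and $D^3f$ are Lipschitz continuous, the second-order method in [11] needs $O(\max\{\varepsilon^{-4/3},\varepsilon_H^{-2}\})$ evaluations, up to logarithms. Both bounds are independent of the dimension. Take $\varepsilon_H=\sqrt\varepsilon$. □

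**Remark 3.** For odd $q\ge3$, Theorem 5.5 shows that a deterministic bound $O(n^\alpha\varepsilon^{-(q+2)/(q+1)})$ for (1.2) requires $\alpha\ge1/(3(q+1)^2)$. A polynomial dimension factor, as in [8], is therefore unavoidable for these orders.

**Remark 4.** Two questions are not settled here. The proof of Theorem 6.3 gives no polynomial bound on the dimension. Also, for even $q\ge4$ and criterion (1.2) alone, our results only place the exponent between $1+1/(q+1)$ and $1+1/q$.
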